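# A SHORT PROOF OF THE JOINT ASYMPTOTIC NORMALITY OF KERNEL DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and summary

Cacoullos [1] carried the kernel estimates of Rosenblatt [5] and Parzen [4] over to a density $f$ on $p$-dimensional Euclidean space $E_p$. From a random sample $X_1,\dots,X_n$ one forms

$$f_n(x)=\frac1{nh^p}\sum_{j=1}^nK\left(\frac{x-X_j}{h}\right),\tag{1.1}$$

where $K$ is bounded and integrable, $|z|^pK(z)\to0$ as $|z|\to\infty$, and $h=h(n)$ satisfies $h\to0$ and $nh^p\to\infty$. His main result (Theorem 3.5 of [1]) is that the centered and normalized estimates at finitely many distinct continuity points of $f$ are asymptotically normal and independent. Nothing else is assumed about $f$, which may be unbounded. We give a short proof of this theorem in the same generality (Theorem 3.1).

The proof in [1] has four parts: Bochner's approximation lemma, proved by a three-term estimate and an iterated limit; its application to the first three moments; a second splitting argument for the covariances; and Bernstein's multivariate central limit theorem. Later treatments, such as Section 3 of [3] for dependent data, still use Bochner's lemma for the variances and a separate argument for the covariances.

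Here one observation replaces the first three parts. *Cutting the kernel off at radius $h^{-1/2}$ changes each normalized summand by a uniformly small amount.* After the cut, the estimates depend only on observations in disjoint balls of radius $h^{1/2}$, on which $f$ is nearly constant. No cross terms remain, and one change of variables gives the variance. The fourth part reduces to a Taylor expansion. The only limit theorem of probability that we quote is Lévy's continuity theorem, and no result of [1] or [4] is used.

The ingredients have precedents. Separating near from distant observations is the idea of Bochner's lemma as given in [4], and Skorski [6] uses a shrinking radius in bounding the bias. It is familiar that cross terms vanish for kernels of compact support, a hypothesis made for instance in [2]. The expansion in Lemma 2.2 is the classical one. Our contribution is the reduction, by one explicit cut, of the whole covariance calculation to the case of disjoint supports.

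Section 4 treats unequal bandwidths. The argument carries over if $f$ is bounded or the tail of $K$ is small enough. An example shows that the extension to product kernels asserted in [1] fails without some such condition.

## 2. Preliminary results

Let $X,X_1,X_2,\dots$ be independent random vectors with density $f$. In Sections 2 and 3, $K$ is a real Borel function on $E_p$ with

$$\sup|K(z)|<\infty,\qquad\int|K(z)|\,dz<\infty,\tag{2.1}$$

$$\lim_{|z|\to\infty}|z|^pK(z)=0,\tag{2.2}$$

and the positive constants $h=h(n)$ satisfy

$$h\to0,\qquad nh^p\to\infty.\tag{2.3}$$

By (2.1), $K^2$ is integrable. The further assumptions of [1], that $K$ is nonnegative, even and of integral one, are not needed. We fix distinct continuity points $t_1,\dots,t_k$ of $f$ and write

$$\sigma_r^2=f(t_r)\int K^2(z)\,dz,\qquad r=1,\dots,k.$$

LEMMA 2.1. *For real $u_1,\dots,u_k$, let*

$$Y_n=h^{-p/2}\sum_{r=1}^ku_rK\left(\frac{t_r-X}{h}\right).\tag{2.4}$$

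*Then $\operatorname{Var}Y_n\to\sum_ru_r^2\sigma_r^2$.*

PROOF. Define $Z_n$ like $Y_n$, but with $K(z)$ replaced by $0$ for $|z|>h^{-1/2}$. For such $z$ we have $h^{-p/2}<|z|^p$, so by (2.2)

$$|Y_n-Z_n|\le\sum_r|u_r|\cdot\sup_{|z|>h^{-1/2}}|z|^p|K(z)|\to0.\tag{2.5}$$

The standard deviations of $Y_n$ and $Z_n$ differ by at most this bound, so it suffices to treat $Z_n$.

The $r$-th term of $Z_n$ vanishes unless $|X-t_r|\le h^{1/2}$. Hence for large $n$ at most one term is nonzero, and for $q=1,2$

$$E[Z_n^q]=h^{p(1-q/2)}\sum_ru_r^q\int_{|z|\le h^{-1/2}}K^q(z)f(t_r-hz)\,dz.\tag{2.6}$$

On the domain of integration $|hz|\le h^{1/2}$, so $f(t_r-hz)\to f(t_r)$ uniformly there, and the integral tends to $f(t_r)\int K^q(z)\,dz$. Thus $E[Z_n]\to0$ and $E[Z_n^2]\to\sum_ru_r^2\sigma_r^2$. ∎

LEMMA 2.2. *For each $n$, let $Y_{n1},\dots,Y_{nn}$ be independent copies of a real random variable $Y_n$. Suppose that $|Y_n|\le b_nn^{1/2}$ with constants $b_n\to0$, and that $\operatorname{Var}Y_n\to v<\infty$. Then*

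$$E\exp\Big\{in^{-1/2}\sum_{j=1}^n(Y_{nj}-E[Y_n])\Big\}\to e^{-v/2}.$$

PROOF. The variable $W=n^{-1/2}(Y_n-E[Y_n])$ has mean zero, $|W|\le2b_n$, and $nE[W^2]\to v$. Since $|e^{iw}-1-iw+w^2/2|\le|w|^3/6$ for real $w$,

$$E[e^{iW}]=1-\tfrac12E[W^2]\,(1+O(b_n))=1-\frac{v+o(1)}{2n}.$$

The required expectation is the $n$-th power of this, which tends to $e^{-v/2}$. ∎

## 3. Joint asymptotic normality of $f_n(x)$

We use Lévy's continuity theorem in the following form ([7], Theorem 2.13): if the characteristic functions of random vectors $S_n$ converge pointwise to that of $S$, then $S_n$ converges in distribution to $S$.

THEOREM 3.1. (*Cacoullos*). *Assume (2.1)–(2.3), and let $t_1,\dots,t_k$ be distinct continuity points of $f$. Then the vector $S_n$ with components*

$$S_{nr}=(nh^p)^{1/2}\big(f_n(t_r)-E[f_n(t_r)]\big),\qquad r=1,\dots,k,$$

*converges in distribution to a vector of independent normal variables with means $0$ and variances $\sigma_r^2$. In particular, if every $\sigma_r>0$, then for all real $c_1,\dots,c_k$*

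$$\lim_{n\to\infty}P[S_{nr}\le c_r,\ 1\le r\le k]=\prod_{r=1}^k\Phi\left(\frac{c_r}{\sigma_r}\right),\tag{3.1}$$

*where $\Phi$ is the standard normal distribution function.*

PROOF. Fix $u\in E_k$, and let $Y_{nj}$ be (2.4) with $X_j$ in place of $X$. Then

$$u'S_n=n^{-1/2}\sum_{j=1}^n(Y_{nj}-E[Y_n]).$$

Since $K$ is bounded, $n^{-1/2}|Y_n|$ is at most a constant times $(nh^p)^{-1/2}$, which tends to $0$. Lemmas 2.1 and 2.2 therefore give

$$E[e^{iu'S_n}]\to\exp\Big\{-\tfrac12\sum_ru_r^2\sigma_r^2\Big\},$$

and the continuity theorem completes the proof. ∎

*Remark 3.1.* If some $\sigma_r=0$, that component of the limit is the constant $0$. Then (3.1) holds for $c_r\ne0$, with the corresponding factor read as $0$ or $1$ according as $c_r<0$ or $c_r>0$.

*Remark 3.2.* Condition (3.3) of [1] reads $nh^p\to0$. This is a misprint for $nh^p\to\infty$, which is what the proof there uses. Indeed, let $K$ be the indicator of the unit cube centered at the origin. If $nh^p\to0$, then $P[f_n(t_r)\ne0]=O(nh^p)\to0$ and $E[f_n(t_r)]$ stays bounded, so $S_{nr}\to0$ in probability even when $\sigma_r>0$.

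*Remark 3.3.* Bochner's lemma can be avoided because it proves more than is needed. To show that $E[f_n(x)]$ converges, one discards a tail of $K$ of height $o(h^p)$. Theorem 3.1 is centered at $E[f_n(x)]$, so a tail of height $o(h^{p/2})$ may be discarded. This leaves room to shrink the balls to radius $h^{1/2}$, and then no second passage to the limit is required.

## 4. Case of product kernels

Now let $H$ be the diagonal matrix of positive bandwidths $h_i=h_i(n)$, $i=1,\dots,p$. Put $a=h_1\cdots h_p$ and $\eta=\max_ih_i$, and consider

$$f_n^*(x)=\frac1{na}\sum_{j=1}^nK\big(H^{-1}(x-X_j)\big).$$

The estimates of Section 4 of [1] are those with $K(z)=K_0(z_1)\cdots K_0(z_p)$. The next theorem does not require this form, nor does it assume (2.2).

THEOREM 4.1. *Suppose that $K$ satisfies (2.1), that $\eta\to0$ and $na\to\infty$, and that one of the following holds:*

(*i*) *$f$ is bounded;*

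(*ii*) *$a^{-1/2}\sup_{|z|>\eta^{-1/2}}|K(z)|\to0$, as is the case when $K$ has compact support.*

*Then, at distinct continuity points $t_1,\dots,t_k$ of $f$, the conclusion of Theorem 3.1 holds with $f_n^*$ in place of $f_n$ and $a$ in place of $h^p$.*

PROOF. Put $Y_n=a^{-1/2}\sum_ru_rK(H^{-1}(t_r-X))$, and define $Z_n$ by cutting $K$ off at radius $\eta^{-1/2}$. Under (*ii*), $Y_n-Z_n\to0$ uniformly. Under (*i*), the $r$-th term of $Y_n-Z_n$ has second moment at most

$$u_r^2\,\sup f\int_{|z|>\eta^{-1/2}}K^2(z)\,dz\to0.$$

In either case the standard deviations of $Y_n$ and $Z_n$ differ by $o(1)$.

If $|z|\le\eta^{-1/2}$, then $|Hz|\le\eta^{1/2}$. So (2.6) and its evaluation hold with $a$, $Hz$ and $\eta^{-1/2}$ in place of $h^p$, $hz$ and $h^{-1/2}$. Hence $\operatorname{Var}Y_n\to\sum_ru_r^2\sigma_r^2$. Finally $n^{-1/2}|Y_n|=O((na)^{-1/2})$ uniformly, and Lemma 2.2 applies as before. ∎

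*Remark 4.1.* In [1] this conclusion is asserted without (*i*) or (*ii*), for every positive, bounded, even $K_0$ of integral one with $tK_0(t)\to0$. In that generality it is false. The following example is in the spirit of [6], where it is shown for the bias that the decay of the kernel must be balanced against the disparity of the bandwidths.

Take $p=2$, $K_0(t)=1/(\pi(1+t^2))$, $h_1=n^{-1/10}$ and $h_2=h_1^8$, so that $na=n^{1/10}\to\infty$. Let

$$f(y)=\begin{cases}\tfrac12&\text{on the square }[-\tfrac12,\tfrac12]^2,\\[2pt] \tfrac14y_2^{-1/2}&\text{on the strip }[1,2]\times(0,1],\\[2pt] 0&\text{elsewhere.}\end{cases}$$

This density is constant near the origin. Put $Y_n=a^{-1/2}K(H^{-1}X)$. The rectangle $[1,2]\times(0,h_2]$ has probability $h_2^{1/2}/2$, and on it $K(H^{-1}y)\ge K_0(2/h_1)K_0(1)\ge ch_1^2$ for a constant $c>0$. Hence

$$E[Y_n^2]\ge\frac{c^2h_1^4h_2^{1/2}}{2a}=\frac{c^2}{2h_1}\to\infty.$$

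Integrating over the square and the strip separately gives

$$0\le E[Y_n]\le\tfrac12a^{1/2}+\tfrac14a^{-1/2}K_0(1/h_1)\,h_2^{1/2}\int_0^\infty K_0(s)s^{-1/2}\,ds=O(h_1^{3/2}).$$

Thus $s_n^2=\operatorname{Var}Y_n\to\infty$. Lemma 2.2, applied to $\theta Y_n/s_n$ for each real $\theta$, shows that

$$s_n^{-1}(na)^{1/2}\big(f_n^*(0)-E[f_n^*(0)]\big)$$

is asymptotically standard normal. Without the factor $s_n^{-1}$, therefore, the sequence has no limiting distribution.

The same rectangle gives $E[f_n^*(0)]\ge c/(2h_1^3)\to\infty$, so the example also contradicts Theorem 4.1 of [1]. The proof of that theorem takes a marginal of the integrand to be continuous, which does not follow from its hypotheses. Theorem 3.5 of [1] itself, proved in Section 3, is unaffected.

## REFERENCES

[1] T. Cacoullos, "Estimation of a multivariate density," *Ann. Inst. Statist. Math.*, 18 (1966), 179–189.

[2] M. El Machkouri, "Asymptotic normality of the Parzen-Rosenblatt density estimator for strongly mixing random fields," arXiv:1008.1342 (2010).

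[3] M. Longla, M. Peligrad and H. Sang, "On kernel estimators of density for reversible Markov chains," arXiv:1503.05987 (2015).

[4] E. Parzen, "On estimation of a probability density function and mode," *Ann. Math. Statist.*, 33 (1962), 1065–1076.

[5] M. Rosenblatt, "Remarks on some nonparametric estimates of a density function," *Ann. Math. Statist.*, 27 (1956), 832–837.

[6] M. Skorski, "Kernel density estimation bias under minimal assumptions," arXiv:1901.00331 (2019).

[7] A. W. van der Vaart, *Asymptotic Statistics*, Cambridge University Press, 1998.
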